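\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\Va}{V^{\mathrm a}}
\newcommand{\Vs}{V^{\mathrm s}}
\newcommand{\prt}{\operatorname{prt}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\dsc}{\operatorname{dsc}}
\newcommand{\cdsc}{\overline{\operatorname{dsc}}}
\newcommand{\casc}{\overline{\operatorname{asc}}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\COR}{\operatorname{COR}}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\calX}{\mathcal X}
\newcommand{\calC}{\mathcal C}
\newcommand{\calF}{\mathcal F}
\newcommand{\calS}{\mathcal S}
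\newcommand{\calT}{\mathcal T}
\newcommand{\calY}{\mathcal Y}
\newcommand{\Pfree}{\mathcal P^{\perp}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\err}{\mathsf{err}}

\title{Convexity and linear formulations of the moment set\\ of parametrized influence diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An influence diagram (ID) models a stochastic optimization problem in which each decision observes a prescribed set of variables. Expected utility is linear in the marginals, or moments, that a policy induces on a junction tree. Parmentier, Cohen, Lecl\`ere, Obozinski and Salmon proved that the achievable moments of a soluble ID form a polytope on a suitable rooted junction tree, while every other ID has one parametrization for which they form a non-convex set.

We characterize convexity for every ID, every junction tree and every parametrization, and we test it in polynomial time. Whenever the moment set is convex, it is described by a linear program with one variable per entry of the decision rules. This size is optimal under a positivity assumption, and can be exponentially smaller than that of every rooted junction tree formulation. For a non-soluble ID, convexity fails for almost all parametrizations, even with binary variables. If moreover no decision has its observations included in those of another, then for almost all parametrizations the convex hull of the moments has no linear or semidefinite formulation of size polynomial in the number of states.
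\end{abstract}

\section{Introduction}

This paper asks when the policies of a stochastic optimization problem with structured information can be described by a linear program. We first fix the model, and then state the theorem of \citet{PCLOS} that we improve.

\subsection{Influence diagrams and their moments}

An \emph{influence diagram} (ID) is an acyclic digraph $G=(V,E)$ whose vertices are split into a set $\Va$ of \emph{decisions} and a set $\Vs$ of \emph{chance} and \emph{utility} vertices. Utility vertices have no children. We write $\prt(v)$ for the set of parents of $v$, and $\fa(v)=\prt(v)\cup\{v\}$ for its \emph{family}. Each vertex carries a variable $X_v$ with a finite state space $\calX_v$, and we let $\calX_C=\prod_{v\in C}\calX_v$.

A \emph{parametrization} specifies the state spaces and conditional distributions $p=(p_v)_{v\in\Vs}$. A \emph{policy} $\delta$ specifies a conditional distribution $\delta_v$, called a \emph{rule}, for each decision. Together they define
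\begin{equation}\label{eq:joint}
\bbP_\delta(X_V=x_V)=\prod_{v\in\Vs}p_v(x_v|x_{\prt(v)})\prod_{v\in\Va}\delta_v(x_v|x_{\prt(v)}).
\end{equation}
The \emph{maximum expected utility} (MEU) problem asks for a policy maximizing the expected sum of rewards attached to the utility vertices.

A \emph{cover} is a collection $\calC$ of subsets of $V$, called \emph{clusters}, such that each family is included in a cluster. The set $\calF$ of all families is a cover, and so is the node set of a junction tree. Let $M=\sum_{C\in\calC}|\calX_C|$, and let $\varphi\in\{0,1\}^M$ be the random vector of the indicators of the events $\{X_C=x_C\}$. The \emph{moments} of $\delta$ and the \emph{moment set} are
\[
\mu(\delta)=\bbE_\delta[\varphi]\qquad\text{and}\qquad \calS=\{\mu(\delta)\colon \delta\text{ is a policy}\}.
\]
The MEU problem has the form $\max_{\mu\in\calS}\langle c,\mu\rangle$.

\begin{ex}\label{ex:pomdp}
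A partially observed Markov decision process (POMDP) with memoryless policies has states $s_t$, observations $o_t$, decisions $a_t$ and utility vertices $r_t$, for $t=1,\dots,T$. Its arcs are $s_t\to o_t\to a_t$, and those from $s_t$ and $a_t$ to $r_t$ and $s_{t+1}$. The sets $\{s_t,o_t,a_t\}$, $\{s_t,a_t,r_t\}$ and $\{s_t,a_t,s_{t+1}\}$ are the nodes of a junction tree.
\end{ex}

\subsection{Solving soluble diagrams through linear programs}

The main structural theorem of \citet{PCLOS} is the following. Soluble IDs and rooted junction trees are defined in Section~\ref{sec:tools}.

\begin{theo}[\citealp{PCLOS}]\label{theo:source}
If $G$ is soluble, there is a rooted junction tree on which $\calS$ equals an explicit polytope $\Pfree$ for every parametrization. Otherwise, some parametrization makes $\calS$ non-convex on every junction tree.
\end{theo}

The polytope $\Pfree$ is a relaxation of $\calS$ defined on any rooted junction tree. It has one variable per entry of the cluster tables, and is given by sign constraints and linear equalities.

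Theorem~\ref{theo:source} classifies graphs. It does not tell whether the moment set of a given instance on a non-soluble graph is convex, nor whether non-convexity is rare or typical. It does not exclude a small linear program for $\conv\calS$. Finally, even in the soluble case, $\Pfree$ can have exponential size on graphs of bounded treewidth (Example~\ref{ex:gap}). We address these four points.

\subsection{Literature}

Soluble IDs and the single policy update (SPU) algorithm are due to \citet{LN}, and the relevance graph to \citet{KM}. Outside the soluble class, the MEU problem is NP-hard \citep{MCZ}. The formulation of \citet{PCLOS} was extended to risk constraints by \citet{HTO}. Other integer programs were proposed by \citet{SAO} and \citet{TOSM}. To our knowledge, Theorem~\ref{theo:source} has remained the sharpest statement on the convexity of junction tree moments.

For the cover $\{V\}$, convexity means that every mixture of policies induces the same joint distribution as a single policy. This is the subject of the theorem of \citet{Kuhn} and of its converses \citep{HDC}; see \citet{YS} for team problems. Under perfect recall, the sequence form of \citet{vS} has one variable per entry of the rules, as does the classical linear program for Markov decision processes. Our program extends this feature to all convex instances. \citet{MM} describe the state-action frequencies of stationary memoryless POMDP policies by polynomial constraints. \citet{GPS} use linear spans of policy monomials to simplify games with imperfect recall.

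We borrow several techniques. Lemma~\ref{lem:one} and its telescoped form are versions of the performance difference identity \citep{KL}. Section~\ref{sec:algo} uses a twin network \citep{BP} to compute second moments, much as \citet{CMR} test the equivalence of automata through an $L_2$ distance. Passing from one parametrization to almost all by means of a non-zero polynomial is the method of \citet{Meek}. The two cases in the proof of Theorem~\ref{theo:hull} correspond to the known sources of hardness, namely incomparable observations and signalling \citep{PT,Sev}.

\subsection{Contributions}

\begin{itemize}
\item For every parametrization and every cover, we show that $\calS$ is convex if and only if the dimension of its affine hull equals the number of free parameters of a policy. We give equivalent conditions in terms of conditional distributions and of SPU (Theorem~\ref{theo:main}).
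\item We describe every convex moment set by an explicit linear program with at most $\sum_{v\in\Va}|\calX_{\fa(v)}|$ variables. Under a positivity assumption, no extended formulation has fewer inequalities (Proposition~\ref{prop:size}).
\item We compute all the linear equalities valid on $\calS$, and decide convexity, in deterministic polynomial time (Theorem~\ref{theo:algo}).
\item We prove that $\calS$ is convex either for all parametrizations or for almost none, according to a graphical criterion on the pair $(G,\calC)$. In particular, ``some parametrization'' in Theorem~\ref{theo:source} becomes ``almost every parametrization, on any state spaces with at least two elements'' (Theorem~\ref{theo:generic}).
\item For \emph{saturated} IDs, which include Example~\ref{ex:pomdp}, the same criterion separates linear-size formulations of $\conv\calS$ from unconditional superpolynomial lower bounds, both linear and semidefinite (Theorem~\ref{theo:hull}).
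\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:tools} gathers the known results that we use. Section~\ref{sec:main} characterizes convexity for a given parametrization, and Section~\ref{sec:algo} turns the characterization into an algorithm. Section~\ref{sec:generic} deals with generic parametrizations. Its proofs are in Appendix~\ref{app}.

\section{Tools from graphical models and polyhedral theory}\label{sec:tools}

\subsection{Notation}

Let $[k]=\{1,\dots,k\}$. We write $\dsc(v)$ for the set of descendants of $v$, and $\cdsc(v)=\dsc(v)\cup\{v\}$. The set $\casc(A)$ consists of $A$ and its ascendants. The \emph{moral graph} of a digraph is the undirected graph in which two vertices are adjacent when they lie in a common family.

A policy is \emph{positive} if all its entries are, and $\pi$ is the policy whose rules are uniform. A \emph{deterministic} policy $\sigma$ plays a single action $\sigma_v(x)$ for each decision $v$ and each $x\in\calX_{\prt(v)}$. If these actions are drawn independently, with $\sigma_v(x)\sim\delta_v(\cdot|x)$, then \eqref{eq:joint} gives $\bbE[\mu(\sigma)]=\mu(\delta)$. Hence
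\begin{equation}\label{eq:mix}
\conv\calS=\conv\{\mu(\sigma)\colon\sigma\text{ is deterministic}\}.
\end{equation}
For fixed state spaces, $p$ ranges over a product of simplices, and ``almost all'' refers to its Lebesgue measure. A polynomial that is non-zero at one point of such a product is non-zero almost everywhere on it.

\subsection{Separation and solubility}

A trail is a sequence of distinct vertices in which consecutive ones are joined by an arc, in either direction. An inner vertex is a \emph{collider} if both its arcs on the trail point to it. The trail is \emph{active} given $Z$ if its colliders lie in $\casc(Z)$ and its other vertices lie outside $Z$. We write $A\perp B\mid Z$ if no trail between $A$ and $B$ is active given $Z$.

\begin{prop}\label{prop:dsep}
Consider an acyclic digraph and disjoint vertex sets $A$, $B$ and $Z$.
\begin{enumerate}
\item[(a)] Active trails between $A$ and $B$ stay in $\casc(A\cup B\cup Z)$. We have $A\perp B\mid Z$ if and only if $Z$ separates $A$ from $B$ in the moral graph of the subgraph induced by this set \citep{LDLL}.
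\item[(b)] If $A\perp B\mid Z$, then $X_A$ and $X_B$ are independent given $X_Z$ in every distribution that factorizes on the digraph \citep{LDLL}.
\item[(c)] Otherwise, for any state spaces with at least two elements, $X_A$ and $X_B$ are dependent given $X_Z$ for almost all conditional probability tables \citep[Theorem~7]{Meek}.
\end{enumerate}
\end{prop}

The \emph{augmented graph} $G^\dagger$ is obtained by giving each decision $u$ a new parent $\vartheta_u$. Separation statements refer to $G^\dagger$. Letting each $\vartheta_u$ be a fair bit that selects one of two rules, we deduce from (b) that
\begin{equation}\label{eq:sound}
\vartheta_{\Va}\perp B\mid Z\quad\Longrightarrow\quad \bbP_\delta(X_B|X_Z)\text{ is the same for all positive }\delta.
\end{equation}
As in \citet{PCLOS}, a decision $u$ is \emph{s-reachable} from another decision $v$ if $\vartheta_u\not\perp\dsc(v)\mid\fa(v)$. The \emph{relevance graph} then has an arc $(v,u)$, and $G$ is \emph{soluble} if this graph is acyclic. This is the usual notion when every non-utility vertex has a utility descendant.

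\subsection{Junction trees}

A \emph{junction tree} is a tree whose nodes form a cover, and in which the nodes containing any given vertex form a subtree. Its \emph{table size} is the sum of $|\calX_C|$ over its nodes. In a distribution that factorizes on $G$, the sum-product algorithm computes the probability of any conjunction of conditions on single variables, with a number of operations polynomial in $|V|$ and the table size \citep[Chapter~10]{KF}. A \emph{rooted junction tree} has a root such that, for each $v$, the highest node $C_v$ containing $v$ contains $\fa(v)$.

\subsection{Extended formulations}

For a polytope $P$, let $\xc(P)$ be the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Equalities are not counted. Let $\xc_{\rm psd}(P)$ be the least $r$ such that $P$ is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. Neither quantity increases when $P$ is replaced by a face or by an affine image.

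\begin{prop}\label{prop:xc}
\begin{enumerate}
\item[(a)] Let $n\ge2$, let $g_1,\dots,g_n$ be affine functions that are non-negative on $P$, and let $q_1,\dots,q_n\in P$. If $g_i(q_i)>0$ for all $i$ and $g_i(q_j)g_j(q_i)=0$ for $i\neq j$, then $\xc(P)\ge n$ \citep{Yan,FKPT}.
\item[(b)] The correlation polytope $\COR(k)=\conv\{\beta\beta^\top\colon\beta\in\{0,1\}^k\}$ satisfies $\xc\ge1.5^k$ \citep{KW} and $\xc_{\rm psd}\ge2^{\Omega(k^{2/13})}$ \citep{LRS}.
\end{enumerate}
\end{prop}

\section{Convexity for a given parametrization}\label{sec:main}

In this section we fix an ID, a cover, a topological order $\prec$, and a parametrization, which may contain zeros.

\subsection{A linear program on the decision families}

For a decision $v$, let $R_v$ be the set of $x\in\calX_{\prt(v)}$ with $\bbP_\pi(X_{\prt(v)}=x)>0$. If the first product in \eqref{eq:joint} is non-zero, then $x_{\prt(v)}\in R_v$ for every decision $v$. The entries $\delta_v(\cdot|x)$ with $x\notin R_v$ thus play no role, and we discard them. The policies then form a product of simplices $\Delta$ of dimension
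\[
d=\sum_{v\in\Va}|R_v|\,(|\calX_v|-1).
\]
When $v$ is clear, $x$ stands for the event $\{X_{\prt(v)}=x\}$ and $a$ for $\{X_v=a\}$. Sums over $(x,a)$ range over $R_v\times\calX_v$. Let
\[
y^\delta_v(x,a)=\bbP_\delta(x,a)=\bbP_\delta(x)\,\delta_v(a|x).
\]
The factor $\bbP_\delta(x)$ depends only on the earlier rules $\delta_{\prec v}$. Since clusters contain families, $y^\delta=L\mu(\delta)$ for a marginalization matrix $L$ with entries in $\{0,1\}$.

For a positive policy $\delta$, the \emph{advantage} of $a$ at $x$ is the vector
\[
A^\delta_v(x,a)=\bbE_\delta[\varphi\,|\,x,a]-\bbE_\delta[\varphi\,|\,x]\in\bbR^M .
\]
It satisfies
\begin{equation}\label{eq:centered}
\sum_a\delta_v(a|x)\,A_v^\delta(x,a)=0.
\end{equation}
Our linear program is built from the uniform policy alone. Define the affine map
\[
\Phi(y)=\mu(\pi)+\sum_{v\in\Va}\sum_{x,a}y_v(x,a)\,A_v^\pi(x,a),
\]
and, for two decisions $u$ and $v$, the coefficients
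\[
\gamma_{uv}(x',a';x)=\bbP_\pi(X_{\prt(v)}=x\mid X_{\prt(u)}=x',X_u=a')-\bbP_\pi(X_{\prt(v)}=x\mid X_{\prt(u)}=x').
\]
Let $\calY$ be the set of vectors $y\ge0$ such that
\begin{equation}\label{eq:flow}
\sum_a y_v(x,a)=\bbP_\pi(x)+\sum_{u\in\Va,\,u\prec v}\ \sum_{x',a'}\gamma_{uv}(x',a';x)\,y_u(x',a'),\qquad v\in\Va,\ x\in R_v .
\end{equation}

\subsection{Characterization of convexity}

A vector $c\in\bbR^M$ attaches a reward to each cluster. A \emph{backward pass} of SPU for $c$ starts from $\pi$ and visits the decisions in decreasing order. It replaces each rule by one that maximizes $\langle c,\mu(\cdot)\rangle$ when the other rules are held fixed.

\begin{theo}\label{theo:main}
We have $\dim\aff\calS\ge d$, and the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\calS$ is convex.
\item[(ii)] $\calS$ is a countable union of convex sets.
\item[(iii)] $\dim\aff\calS=d$.
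\item[(iv)] $\Phi$ is a bijection from $\calY$ onto $\calS$, with inverse $L$.
\item[(v)] $\calS=\aff\calS\cap\bbR_+^M$.
\item[(vi)] For each decision $v$, the advantages $A_v^\delta$ do not depend on the earlier rules $\delta_{\prec v}$.
\item[(vii)] For each $c\in\bbR^M$, every backward pass returns an optimal policy.
\end{enumerate}
\end{theo}

A convex moment set is thus always a polytope, and the MEU problem is then the linear program
\begin{equation}\label{pb:LP}
\max_{y\in\calY}\ \langle c,\Phi(y)\rangle .
\end{equation}
Linear constraints on the moments can be added to it without loss of exactness, provided that randomized policies are allowed. In contrast, a non-convex moment set has no mixed-integer convex formulation, since such a formulation describes a countable union of convex sets \citep{LVZ}.

The proof uses three lemmas, and revolves around the identity
\begin{equation}\label{eq:star}
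\mu(\delta)=\Phi(y^\delta)\quad\text{for all }\delta\in\Delta. \tag{$\star$}
\end{equation}

\begin{lem}\label{lem:one}
If $\delta$ is positive and $\delta'$ differs from $\delta$ only in the rule of $v$, then
\[
\mu(\delta')-\mu(\delta)=\sum_{x,a}y_v^{\delta'}(x,a)\,A_v^\delta(x,a).
\]
\end{lem}

\begin{proof}
By \eqref{eq:joint}, $\bbP_{\delta'}$ has density $\delta'_v/\delta_v$ with respect to $\bbP_\delta$. Hence
\[
\mu(\delta')=\sum_{x,a}\bbP_\delta(x)\,\delta'_v(a|x)\,\bbE_\delta[\varphi\,|\,x,a].
\]
The same sum with $\bbE_\delta[\varphi\,|\,x]$ in place of $\bbE_\delta[\varphi\,|\,x,a]$ equals $\mu(\delta)$. We subtract, and use $\bbP_\delta(x)=\bbP_{\delta'}(x)$.
\end{proof}

\begin{lem}\label{lem:tangent}
Let $D$ be the differential of $\mu\colon\Delta\to\bbR^M$ at $\pi$, and let $\calT=\mu(\pi)+\operatorname{im}D$. Then $\calT\subseteq\aff\calS$, $\dim\calT=d$, and $\Phi(Lm)=m$ for all $m\in\calT$.
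\end{lem}

\begin{proof}
The inclusion holds because $\pi$ is in the relative interior of $\Delta$. Let $h$ be a direction of $\Delta$, so that $\sum_ah_v(a|x)=0$. Lemma~\ref{lem:one} gives the partial derivatives, and
\[
Dh=\sum_{v\in\Va}\sum_{x,a}\bbP_\pi(x)\,h_v(a|x)\,A_v^\pi(x,a).
\]
Differentiating $y_v^\delta(x,a)=\bbP_\delta(x)\delta_v(a|x)$ gives
\[
(LDh)_v(x,a)=\bbP_\pi(x)\,h_v(a|x)+\lambda_v(x)\,\pi_v(a|x)
\]
for some numbers $\lambda_v(x)$. If $Dh=0$, summing over $a$ yields $\lambda_v(x)=0$, and then $h=0$. Hence $\dim\calT=d$. By \eqref{eq:centered}, the linear part of $\Phi$ annihilates the terms $\lambda_v(x)\pi_v(a|x)$, so it maps $LDh$ to $Dh$. Equation~\eqref{eq:centered} also gives $\Phi(y^\pi)=\mu(\pi)$.
\end{proof}

\begin{lem}\label{lem:flow}
Suppose that \eqref{eq:star} holds.
\begin{enumerate}
\item[(a)] We have $\calY=\{y^\delta\colon\delta\in\Delta\}$.
\item[(b)] For each decision $v$, there are vectors $B_v(x,a)$, depending only on $\delta_{\succ v}$, such that $\mu(\delta)-\sum_{x,a}y_v^\delta(x,a)B_v(x,a)$ does not depend on $\delta_v$.
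\end{enumerate}
\end{lem}

\begin{proof}
(a) If $u\succeq v$, then $\prt(v)$ is disjoint from $\cdsc(u)$. As $X_u$ is independent of its non-descendants given its parents, $\gamma_{uv}=0$. Marginalizing \eqref{eq:star} onto $\prt(v)$ therefore shows that $y^\delta$ satisfies \eqref{eq:flow}.

Conversely, let $y\in\calY$. Put $\delta_v(a|x)=y_v(x,a)/\sum_{a'}y_v(x,a')$, and choose $\delta_v(\cdot|x)$ arbitrarily if the denominator is zero. Assume that $y_u=y_u^\delta$ for all $u\prec v$. Since $y$ and $y^\delta$ both satisfy \eqref{eq:flow}, we get $\sum_ay_v(x,a)=\bbP_\delta(x)$, and so $y_v=y_v^\delta$. By induction, $y=y^\delta$.

(b) For a decision $w$, the number $y^\delta_w(x,a)$ is $\delta_w(a|x)$ times the right-hand side of \eqref{eq:flow}. It is thus an affine function of $(y^\delta_u)_{u\prec w}$ whose coefficients depend only on $\delta_w$. Substitute these expressions in \eqref{eq:star} for all $w\succ v$, in decreasing order. We obtain $\mu(\delta)$ as an affine function of $(y_u^\delta)_{u\preceq v}$ whose coefficients depend only on $\delta_{\succ v}$. For $u\prec v$, the vector $y_u^\delta$ does not depend on $\delta_v$.
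\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The inequality follows from Lemma~\ref{lem:tangent}. The implications (v)$\Rightarrow$(i)$\Rightarrow$(ii) are clear.

(ii)$\Rightarrow$(iii). Write $\calS=\bigcup_iK_i$ with $K_i$ convex. Being a Lipschitz image of $\Delta$, the set $\calS$ has Hausdorff dimension at most $d$. Hence $\dim\aff K_i\le d$ for all $i$. The closed sets $\mu^{-1}(\aff K_i)$ cover $\Delta$, so one of them has positive measure in $\Delta$. This set is defined by polynomial equations, so it equals $\Delta$. Thus $\calS\subseteq\aff K_i$.

(iii)$\Rightarrow$\eqref{eq:star}. By Lemma~\ref{lem:tangent}, $\aff\calS=\calT$, and $\Phi\circ L$ is the identity on this space.

\eqref{eq:star}$\Rightarrow$(iv). Lemma~\ref{lem:flow}(a) says that $L\calS=\calY$, and \eqref{eq:star} says that $\Phi\circ L$ is the identity on $\calS$.

(iv)$\Rightarrow$(v). For $m\in\calS$, we have $m=\Phi(Lm)$ and $Lm$ satisfies \eqref{eq:flow}. These affine conditions extend to $\aff\calS$. If in addition $m\ge0$, then $Lm\in\calY$, and $m\in\Phi(\calY)=\calS$.

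Statements (i)--(v) are therefore all equivalent to \eqref{eq:star}.

(vi)$\Rightarrow$\eqref{eq:star}. Let $\delta$ be positive. Pass from $\pi$ to $\delta$ by changing one rule at a time, in increasing order. By Lemma~\ref{lem:one} and (vi), the change at $v$ adds $\sum_{x,a}y^\delta_v(x,a)A_v^\pi(x,a)$ to the moments. This gives \eqref{eq:star} for positive policies, and for all policies by continuity.

\eqref{eq:star}$\Rightarrow$(vi). Let $\delta$ be positive, and let $\delta'$ be obtained by replacing the single distribution $\delta_v(\cdot|x)$ with the Dirac mass at $a$. We compute $\mu(\delta')-\mu(\delta)$ once with Lemma~\ref{lem:one} and \eqref{eq:centered}, and once with Lemma~\ref{lem:flow}(b). After division by $\bbP_\delta(x)>0$, this gives
\[
A_v^\delta(x,a)=B_v(x,a)-\sum_{a'}\delta_v(a'|x)B_v(x,a'),
\]
which does not involve $\delta_{\prec v}$.

\eqref{eq:star}$\Rightarrow$(vii). Let $\delta^*$ be the output of a backward pass, and take the vectors $B_v$ associated with $\delta^*_{\succ v}$. Since $\bbP_\pi(x)>0$, Lemma~\ref{lem:flow}(b) shows that $\delta^*_v(\cdot|x)$ is supported on the maximizers of $a\mapsto\langle c,B_v(x,a)\rangle$. By the same lemma, $\delta^*_v$ is then optimal against $(\delta_{\prec v},\delta^*_{\succ v})$ for every $\delta_{\prec v}$. Replacing the rules of any policy by those of $\delta^*$, in decreasing order, thus never decreases the objective.

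(vii)$\Rightarrow$(iii). Suppose that $\dim\aff\calS>d$. The entries of each moment vector sum to $|\calC|$, so $0\notin\aff\calS$. The functions $J=\langle c,\mu(\cdot)\rangle$ therefore form a vector space of dimension at least $d+2$. Fix a deterministic policy $\sigma$, and require each of the affine maps
\[
\delta_v\mapsto J(\pi_{\prec v},\delta_v,\sigma_{\succ v}),\qquad v\in\Va,
\]
to be constant. This imposes $d$ linear conditions in total, so there is a non-constant solution $J$. Changing its sign if needed, we may assume that $\sigma$ does not maximize $J$. For small $\varepsilon>0$, it does not maximize
\[
J(\delta)+\varepsilon\sum_{u\in\Va}\bbP_\delta\big(X_u=\sigma_u(X_{\prt(u)})\big)
\]
either, and this objective is again linear in the moments. At $(\pi_{\prec v},\delta_v,\sigma_{\succ v})$, only the term $u=v$ depends on $\delta_v$, and its unique maximizer is $\sigma_v$. The backward pass thus returns $\sigma$, without meeting any tie, and (vii) fails.
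\end{proof}

\begin{ex}\label{ex:belief}
Consider Example~\ref{ex:pomdp} with its junction tree and at least two actions per decision. Then $\calS$ is convex if and only if the beliefs $\bbP_\delta(s_t|o_t)$ are the same for all positive policies. Indeed, $A^\delta_{a_t}$ depends on earlier rules only through this belief, and the entry $(s,o,a)$ of $A^\delta_{a_t}(o,a)$ in the cluster $\{s_t,o_t,a_t\}$ is $\bbP_\delta(s|o)(1-\delta_{a_t}(a|o))$.

The condition holds, for instance, when $s_t$ consists of the observed value and of a hidden part drawn afresh, uniformly in $[n]$. Program~\eqref{pb:LP} is then exact. On the same tree, $\Pfree$ lets $a_t$ observe $s_t$ for $t\ge2$ \citep{PCLOS}, so it overestimates by a factor $n$ the probability of guessing the hidden part.
\end{ex}

\subsection{Size of the linear program}

Program~\eqref{pb:LP} has $N=\sum_{v\in\Va}|R_v|\,|\calX_v|$ variables, whatever the cover. Its only inequalities are the $N$ sign constraints.

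\begin{prop}\label{prop:size}
Suppose that $\calS$ is convex, that each decision has at least two actions, and that $\bbP_\delta(x)>0$ for all $\delta\in\Delta$, $v\in\Va$ and $x\in R_v$. Then $\xc(\calS)=N$.
\end{prop}

The last assumption holds when $p$ is positive and no decision is a parent of another.

\begin{proof}
Theorem~\ref{theo:main} gives $\xc(\calS)\le N$. For the converse, we adapt the argument of \citet{FKPT} for cubes. Number the pairs $(v,x)$, and number the actions at each pair from $1$. For a deterministic policy $\sigma$, the coordinate $y_i^\sigma(a)$ is positive exactly when $\sigma$ plays $a$ at pair $i$. Define $\sigma^{i,a}$ as follows. At $i$, it plays $a$. At each $j>i$, it plays $1$ if $a=1$, and $2$ otherwise. At each $j<i$, it plays $2$ if $a=1$, and $1$ otherwise.

For $(i,a)\ne(j,b)$, we cannot have both $\sigma^{i,a}(j)=b$ and $\sigma^{j,b}(i)=a$. This is clear if $i=j$. If $i<j$, the first equality gives $a=1\Leftrightarrow b=1$, and the second gives $a=1\Leftrightarrow b\neq1$. Proposition~\ref{prop:xc}(a) concludes.
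\end{proof}

\begin{ex}\label{ex:gap}
Take binary variables and a chain of chance vertices $e_T\to\dots\to e_1$. For $t\in[T]$, let the decision $a_t$ have parents $\{s_t,e_t\}$, and let $s_{t+1}$ have parents $\{s_t,e_t,a_t\}$. The utility vertex is $s_{T+1}$. This ID is soluble, as we check after Lemma~\ref{lem:soluble}. Alternating the nodes $\{s_t,e_t,a_t,s_{t+1}\}$ and $\{e_t,e_{t+1},s_{t+1}\}$ gives a junction tree of width three, and $N\le8T$.

In a rooted junction tree, an arc $u\to v$ forces $C_u$ to be above or equal to $C_v$. As $G$ has a path from $e_t$ to $s_{t+1}$ through $e_1$, the node $C_{e_1}$ lies between $C_{e_t}$ and $C_{s_{t+1}}$. Both contain $e_t$, and so does $C_{e_1}$. Hence $\Pfree$ has at least $2^T$ variables on every rooted junction tree.
\end{ex}

\begin{rem}
Computing the coefficients of \eqref{pb:LP} requires inference, which can be done on any junction tree. The gain in Example~\ref{ex:gap} concerns the polyhedral description: SPU already solves the unconstrained MEU problem there.
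\end{rem}

\section{Computing all valid equalities}\label{sec:algo}

The polytope $\aff\calS\cap\bbR^M_+$ is the smallest relaxation of $\calS$ given by linear equalities and sign constraints on the moments. In particular, on a rooted junction tree it is included in $\Pfree$, strictly so in Example~\ref{ex:belief}. By Theorem~\ref{theo:main}, it equals $\calS$ whenever $\calS$ is convex. We now show how to compute it.

\begin{theo}\label{theo:algo}
Given an ID with rational $p$, a cover and a junction tree, one can compute equations for $\aff\calS$, decide whether $\calS$ is convex, and build Program~\eqref{pb:LP}, in deterministic time polynomial in the input length, $M$, and the table size of the tree.
\end{theo}

\begin{proof}
Let $\sigma$ be a uniformly random deterministic policy. The vector $\mu(\sigma)$ has mean $\mu(\pi)$ and covariance matrix
\[
\Sigma=\bbE\big[\mu(\sigma)\mu(\sigma)^\top\big]-\mu(\pi)\mu(\pi)^\top .
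\]
We have $c\in\ker\Sigma$ if and only if $\langle c,\mu(\sigma)\rangle$ is constant. By \eqref{eq:mix}, this means that $\langle c,\cdot\rangle$ is constant on $\calS$. Hence $\aff\calS=\mu(\pi)+\operatorname{im}\Sigma$, and $\calS$ is convex if and only if $\operatorname{rank}\Sigma=d$.

To compute $\Sigma$, draw $\sigma$, and then draw two independent samples $X_V$ and $X'_V$ from $\bbP_\sigma$. The entries of $\bbE[\mu(\sigma)\mu(\sigma)^\top]$ are the probabilities of the events $\{X_C=x_C,\ X'_{C'}=x'_{C'}\}$. The rules of $\sigma$ are independent, so by \eqref{eq:joint} the distribution of the pairs $(X_v,X'_v)_{v\in V}$ factorizes on $G$. The conditional distribution of a pair is $p_v\otimes p_v$ for $v\in\Vs$. For a decision $v$, it is
\[
\bbP\big(\sigma_v(x)=a,\ \sigma_v(x')=a'\big)=
\begin{cases}
\mathbf 1_{a=a'}\,/\,|\calX_v| &\text{if }x=x',\\
1/|\calX_v|^2 &\text{otherwise.}
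\end{cases}
\]
Each of the $M^2$ entries is therefore obtained by one run of the sum-product algorithm on the given tree, with the size of each table squared. The intermediate numbers are sums of products of at most $|V|$ conditional probabilities, and have a common denominator of polynomial length. The sets $R_v$ and the coefficients of \eqref{pb:LP} come from inference in $\bbP_\pi$. Gaussian elimination gives the rank and the kernel of $\Sigma$.
\end{proof}

\section{Generic parametrizations}\label{sec:generic}

We now fix the graph and the cover, and let $p$ vary. The results of this section are proved in Appendix~\ref{app}.

\subsection{A graphical criterion}

\begin{de}
The \emph{frontier} $F_v$ of a decision $v$ is the set of vertices outside $\cdsc(v)\cup\prt(v)$ that share a cluster with a vertex of $\cdsc(v)$. An \emph{obstruction} of the cover is a triple $(u,v,z)$ with $u,v\in\Va$, $z\in F_v$ and $\vartheta_u\not\perp z\mid\prt(v)$.
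\end{de}

\begin{theo}\label{theo:generic}
If $\calC$ has no obstruction, then $\calS$ is convex for every parametrization. If it has one, then for any state spaces with at least two elements, $\calS$ is non-convex for almost all $p$.
\end{theo}

The next lemma relates obstructions to solubility. Its proof follows the analysis of the relevance graph in the appendix of \citet{PCLOS}.

\begin{lem}\label{lem:soluble}
The ID $G$ is soluble if and only if the cover $\calF$ has no obstruction. An obstruction of $\calF$ is an obstruction of every cover.
\end{lem}

Consequently, Program~\eqref{pb:LP} with the cover $\calF$ solves every soluble ID. If $G$ is not soluble, then, as there are finitely many covers, almost every $p$ makes $\calS$ non-convex on all junction trees at once.

In Example~\ref{ex:pomdp}, the triple $(a_1,a_2,s_2)$ is an obstruction. In Example~\ref{ex:gap} with the cover $\calF$, we have $F_{a_t}=\{e_{t+1},\dots,e_T\}$. In the moral graph of Proposition~\ref{prop:dsep}(a), the only neighbour of this set is $e_t\in\prt(a_t)$, so there is no obstruction.

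\subsection{Extended formulations of the convex hull}

Non-convexity alone does not rule out linear programming. Two parentless decisions with a common utility child form a non-soluble ID, and yet $\conv\calS$ is a simplex with one vertex per pair of actions. Here each decision could deduce the action of the other. The following condition excludes such unobserved deductions.

\begin{de}
An ID is \emph{saturated} if, for any two distinct decisions $u$ and $v$, the inclusion $\prt(u)\subseteq\prt(v)$ implies $u\in\prt(v)$.
\end{de}

In particular, an ID is saturated if the parent sets of its decisions are pairwise incomparable.

\begin{theo}\label{theo:hull}
Let $G$ be saturated, let $\calC$ have an obstruction, and let $k\ge2$. Suppose that every state space has at least $k^3$ elements. Then, for almost all $p$, the polytope $\COR(k)$ is an affine image of a face of $\conv\calS$. In particular,
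\[
\xc(\conv\calS)\ge1.5^k\qquad\text{and}\qquad\xc_{\rm psd}(\conv\calS)\ge2^{\Omega(k^{2/13})}.
\]
\end{theo}

Consider a fixed saturated ID with $n$ states per vertex. If it is soluble, its family moments are described by a linear program with no more variables than a policy has entries. If it is not, then for almost all $p$ and on every junction tree, each linear formulation of $\conv\calS$ needs $2^{\Omega(n^{1/3})}$ inequalities. This applies to POMDPs with two periods, and to formulations that depend on $p$ in an arbitrary way.

\begin{rem}
If $\prt(u)\subseteq\prt(v)$, adding the arc $(u,v)$ creates no cycle and does not change the distributions induced by deterministic policies. Every MEU problem thus has a saturated form. This operation enlarges the families, so Theorem~\ref{theo:hull} does not classify the covers of unsaturated IDs.
\end{rem}

\section*{Conclusion}

The convexity of the moment set of a parametrized ID is decided by the rank of one covariance matrix. When it holds, a linear program on the decision families describes the moments exactly. On non-soluble graphs it fails for almost all parameters, and on saturated ones it cannot be restored by a linear or semidefinite formulation of the convex hull of polynomial size. These results concern the whole moment set, so a relaxation may still be exact for a particular reward. We have not determined the generic extension complexity for unsaturated IDs, nor evaluated the equalities of Section~\ref{sec:algo} numerically.

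\appendix

\section{Proofs of Section~\ref{sec:generic}}\label{app}

Since $p$ varies, policies are here defined on all parent configurations. Given an obstruction $(u,v,z)$, we use the notation
\[
Z=\prt(v)\qquad\text{and}\qquad W=\casc(Z\cup\{z\}),
\]
where ascendants are taken in $G$. The set $W$ is disjoint from $\cdsc(v)$. It contains $u$, since otherwise $\vartheta_u$ would be isolated in the moral graph of Proposition~\ref{prop:dsep}(a). We also fix a cluster $C$ containing $z$ and a vertex $w\in\cdsc(v)$, together with a directed path $Q$ from $v$ to $w$, possibly of length zero.

\subsection{Obstructions and convexity}

\begin{proof}[Proof of Lemma~\ref{lem:soluble}]
Every family lies in a cluster, so frontiers are smallest for the cover $\calF$. This gives the second statement. For $\calF$, the frontier $F_v$ consists of the vertices outside $\cdsc(v)\cup\prt(v)$ that have a child in $\dsc(v)$.

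Suppose that a decision $u\notin\cdsc(v)$ is s-reachable from $v$. Take a trail from $\vartheta_u$ to $\dsc(v)$ that is active given $\fa(v)$. Let $t$ be its first vertex in $\cdsc(v)$, and $z$ the previous one. The arc between them is $z\to t$, and $z\in V$ because $t\ne u$. As $z$ is not a collider, $z\notin\prt(v)$. Hence $t\neq v$ and $z\in F_v$. The colliders before $z$ lie in $\casc(\fa(v))\setminus\{v\}=\casc(\prt(v))$, so $(u,v,z)$ is an obstruction. Consequently, if there is no obstruction, every arc $(v,u)$ of the relevance graph has $u\in\dsc(v)$, and $G$ is soluble.

Conversely, let $(u,v,z)$ be an obstruction, and let $t\in\dsc(v)$ be a child of $z$. A trail from $\vartheta_u$ to $z$ that is active given $Z$ stays in $W\cup\{\vartheta_u\}$. Followed by the arc $z\to t$, it is active given $\fa(v)$. So $u$ is s-reachable from $v$. Moreover, $t$ is a descendant of every vertex of $W$, and in particular of $u$. A directed path $\vartheta_v\to v\to\dots\to t$ avoids $\fa(u)\subseteq W$, so $v$ is s-reachable from $u$. The relevance graph has a cycle.
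\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:generic}]
Suppose that there is no obstruction. We check statement (vi) of Theorem~\ref{theo:main} at a decision $v$. On a cluster disjoint from $\cdsc(v)$, the advantages vanish. Every other cluster is included in $F_v\cup\prt(v)\cup\cdsc(v)$, and so is the family of each descendant of $v$. Given $(x,a)$, the distribution of $(X_{F_v},X_{\dsc(v)})$ is the product of $\bbP_\delta(X_{F_v}|x)$ and of the conditional distributions of the descendants of $v$. The first factor does not depend on $\delta$, by \eqref{eq:sound}. The others involve only $p$ and $\delta_{\succ v}$. Hence $A^\delta_v$ does not depend on $\delta_{\prec v}$.

Suppose now that $(u,v,z)$ is an obstruction. Choose a topological order in which $W$ comes first, so that $u\prec v$. Apply Proposition~\ref{prop:dsep}(c) to the subgraph of $G^\dagger$ induced by $W\cup\{\vartheta_u\}$, with $\vartheta_u$ binary. We obtain positive tables on $W$, including two rules for $u$, and values $x$ and $x_z$ such that $\bbP(X_z=x_z|X_Z=x)$ differs under the two rules.

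We extend these tables to $V$. Call $1$ a fixed state of each vertex of $Q$. Each vertex of $Q$ after $v$ takes state $1$ with probability $2/3$ if its predecessor is in state $1$, and with probability $1/3$ otherwise. The remaining mass is spread evenly. All other tables outside $W$, including the rule of $v$, are uniform. This gives a positive $p^*$ and two positive policies that differ only at $u$. Under either policy,
\[
\bbP(X_z=x_z,X_w=1\mid X_Z=x,X_v=a)=\bbP(X_z=x_z\mid X_Z=x)\,g(a),
\]
with the same function $g$, and $g(1)>g(a)$ for $a\ne1$. Let $\bar g$ be the mean of $g$. The entries of $A_v(x,1)$ in the cluster $C$ that have $X_z=x_z$ and $X_w=1$ sum to
\[
\bbP(X_z=x_z\mid X_Z=x)\,(g(1)-\bar g).
\]
This number differs under the two policies, so statement (vi) fails at $p^*$.

Let $d^*=\sum_{b\in\Va}|\calX_{\prt(b)}|(|\calX_b|-1)$. We have $d\le d^*$ for every $p$, with equality at $p^*$. By Theorem~\ref{theo:main}, there are $d^*+2$ policies whose moments are affinely independent at $p^*$. This is certified by a minor that is a polynomial in $p$ and is non-zero at $p^*$. For almost all $p$ we thus have $\dim\aff\calS>d^*\ge d$, and $\calS$ is not convex.
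\end{proof}

\subsection{A face that projects onto the correlation polytope}

\begin{proof}[Proof of Theorem~\ref{theo:hull}]
Let $(u,v,z)$ be an obstruction. We build a family of deterministic policies that spans a face of $\conv\calS$ for every $p$. We identify this face for one parametrization $p^*$, and then for almost all of them.

\medskip\noindent\emph{Step 1: a set $U$ linking $u$ to $z$.}
Remove $Z$ from the moral graph of the subgraph of $G$ induced by $W$, and let $U$ be the connected component of $z$. By Proposition~\ref{prop:dsep}(a), a path avoiding $Z$ joins $\vartheta_u$ to $z$ in the corresponding moral graph for $G^\dagger$. The neighbours of each $\vartheta_b$ form the clique $\fa(b)$, so a shortest such path visits no other $\vartheta_b$. Hence $\fa(u)$ meets $U$. We record three facts.
\begin{enumerate}
\item[(a)] If $t\in W$ and $\fa(t)$ meets $U$, then $\fa(t)\subseteq U\cup Z$. Indeed, $\fa(t)$ is a clique.
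\item[(b)] Each vertex of $U\setminus\{z\}$ has a child in $U\cup Z$. Indeed, it has a child in $W$, to which (a) applies.
\item[(c)] The decision $u$, and every decision in $U$, has a parent in $U$. Indeed, a decision in $U$ is not in $\prt(v)$. By saturation it has a parent outside $Z$, which is in $U$ by (a). If $u\notin U$, we use the fact that $\fa(u)$ meets $U$.
\end{enumerate}

\noindent\emph{Step 2: a path $P$ that $u$ does not observe.}
Since $v\notin\prt(u)$, saturation gives a vertex in $Z\setminus\prt(u)$. Start from this vertex. While the current vertex is a decision other than $u$, it has by saturation a parent outside $\prt(u)$, and we move to that parent. We obtain a directed path $P$ in $W$ that avoids $\prt(u)$ and ends in $Z$. All its vertices but the first are decisions other than $u$. Its first vertex is either in $\Vs$ (\emph{Case~1}) or equal to $u$ (\emph{Case~2}).

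\medskip\noindent\emph{Step 3: states and mechanisms.}
Let $\Lambda$ be the set of subsets of $[k]$ with one or two elements, and $\Lambda_2$ the set of those with two. We give each vertex a set of \emph{working states}.
\begin{itemize}
\item A vertex of $U$ carries a \emph{label} in $\Lambda\cup\{\err\}$, and a vertex of $Z$ carries a label in $\{\ok,\err\}$.
\item A vertex of $P$ carries a \emph{colour} in $[k]$, in addition to its label if it has one.
\item A vertex of $Q$ has the working states $([k]\times\{0,1\})\cup\{\err\}$.
\item Every other vertex has a single working state.
\end{itemize}
Since $k(|\Lambda|+1)\le k^3$ and $2k+1\le k^3$, we can identify working states with elements of the state spaces. The following mechanisms output working states only. They read any other state of a parent as a fixed working state of that parent.
\begin{itemize}
\item A vertex of $U$ with no parent in $U$ is called a \emph{source}, and draws its label uniformly in $\Lambda$. A vertex of $Z$ with no parent in $U$ has label $\ok$.
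\item Let $t\in U\cup Z$ have parents in $U$. If they all carry the same label $\ell\in\Lambda$, then $t$ has label $\ell$ if $t\in U$, and $\ok$ if $t\in Z$. Otherwise $t$ has label $\err$.
\item In Case~1, the first vertex of $P$ draws its colour uniformly, independently of its label. In Case~2, the colour of $u$ is $\min\ell$ if its parents in $U$ all carry $\ell\in\Lambda$, and $1$ otherwise. The other vertices of $P$ copy the colour of their predecessor.
\item The vertex $v$ plays $\err$, and the other vertices of $Q$ copy their predecessor.
\end{itemize}
By (c), random draws occur only in $\Vs$. The mechanisms of $\Vs$ define a parametrization $p^*$, and those of $\Va$ define a deterministic policy $\sigma$.

For $\ell\in\Lambda$, let $\xi^\ell$ be the configuration of $\prt(u)$ with label $\ell$ on $U$ and label $\ok$ on $Z$. It is well defined because $\prt(u)\subseteq(U\cup Z)\setminus P$, and these configurations are distinct by (c). For $j\in[k]$, let $\zeta^j$ be the configuration of $Z$ with all labels $\ok$ and all colours $j$. These are distinct because $P$ meets $Z$.

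For $\alpha\in\{0,1\}^{\Lambda_2}$ and $\beta\in\{0,1\}^k$, let $\sigma^{\alpha,\beta}$ be obtained from $\sigma$ by two changes.
\begin{itemize}
\item At $\zeta^j$, the decision $v$ plays $(j,\beta_j)$.
\item At $\xi^\ell$ with $\ell\in\Lambda_2$ and $\alpha_\ell=0$, the decision $u$ takes the label $\err$ in Case~1. In Case~2, it keeps its label and takes the colour $\max\ell$.
\end{itemize}

\noindent\emph{Step 4: the face, for an arbitrary $p$.}
For each decision $b$ and each $x\in\calX_{\prt(b)}$, call an action \emph{forbidden} if no $\sigma^{\alpha,\beta}$ plays it at $x$. The policies $\sigma^{\alpha,\beta}$ are exactly the deterministic policies with no forbidden action. The probabilities $\bbP(X_{\prt(b)}=x,X_b=a)$ are non-negative linear functions of the moments. Setting them to zero for all forbidden actions therefore defines a face $H$ of $\conv\calS$.

A deterministic policy with moments in $H$ uses forbidden actions only at configurations that it reaches with probability zero. Changing these actions does not change its distribution. By \eqref{eq:mix},
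\[
H=\conv\{\mu(\sigma^{\alpha,\beta})\colon\alpha,\beta\}.
\]

Call $(\ell,j)\in\Lambda_2\times[k]$ \emph{admissible} if we are in Case~1 or if $j\in\ell$. Let $m(\alpha,\beta)$ be the vector of the monomials $1$, $\alpha_\ell$, $\beta_j$, and $\alpha_\ell\beta_j$ for admissible $(\ell,j)$.

Consider the product \eqref{eq:joint} for the policy $\sigma^{\alpha,\beta}$ and a fixed $x_V$. The factor of $u$ is a constant, $\alpha_\ell$, or $1-\alpha_\ell$. The factor of $v$ is a constant, $\beta_j$, or $1-\beta_j$. No other factor depends on $(\alpha,\beta)$. In Case~2, suppose that the product is not identically zero and involves both $\alpha_\ell$ and $\beta_j$. Then $u$ has a colour in $\ell$, the decisions of $P$ copy it, and the last vertex of $P$ has colour $j$. Thus $j\in\ell$. In both cases, we conclude that
\[
\mu(\sigma^{\alpha,\beta})=K(p)\,m(\alpha,\beta)
\]
for a matrix $K(p)$ whose entries are polynomials in $p$.

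\medskip\noindent\emph{Step 5: $K(p^*)$ is injective.}
We work with $p^*$ and $\sigma^{\alpha,\beta}$, and put $\alpha_\ell=1$ when $\ell$ is a singleton. For $\ell\in\Lambda$ and $j\in[k]$, let $E_{\ell j}$ be the event that $z$ has label $\ell$ and $X_Z=\zeta^j$.

By (b), a label $\err$ in $U$ propagates to $z$ or to $Z$. So no label is $\err$ on $E_{\ell j}$. Two adjacent vertices of $U$ lie in a family $\fa(t)$, with $t\in U\cup Z$ by (a). As the label of $t$ is not $\err$, they carry the same label. Since $U$ is connected, all its vertices have label $\ell$ on $E_{\ell j}$. In particular, all the sources have drawn $\ell$ and $X_{\prt(u)}=\xi^\ell$. In Case~1, this forces $\alpha_\ell=1$.

Conversely, suppose that all the sources draw $\ell$, which has a probability $\eta>0$ independent of $\ell$. Suppose also that $\alpha_\ell=1$ if we are in Case~1. By induction along a topological order, all labels are $\ell$ on $U$ and $\ok$ on $Z$. Then $E_{\ell j}$ holds exactly when the first vertex of $P$ has colour $j$. Therefore
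\[
\bbP(E_{\ell j})=
\begin{cases}
\eta\,\alpha_\ell/k&\text{in Case~1,}\\
\eta\,\big(\alpha_\ell\mathbf 1_{j=\min\ell}+(1-\alpha_\ell)\mathbf 1_{j=\max\ell}\big)&\text{in Case~2.}
\end{cases}
\]

The probability that $z$ has label $\ell$ and $X_w=(j,1)$ is $\bbP(E_{\ell j})\beta_j$. With $(j,0)$ in place of $(j,1)$, it is $\bbP(E_{\ell j})(1-\beta_j)$. As $z,w\in C$, both $\bbP(E_{\ell j})$ and $\bbP(E_{\ell j})\beta_j$ are linear functions of the moments. Up to non-zero factors, the choice $\ell=\{j\}$ gives the monomials $1$ and $\beta_j$. The choice $\ell\in\Lambda_2$ and $j=\min\ell$ gives $\alpha_\ell$ and $\alpha_\ell\beta_j$. The other admissible pairs give $\alpha_\ell\beta_j$ in Case~1, and $\beta_j-\alpha_\ell\beta_j$ in Case~2.

There is thus a matrix $K'$ with $K'K(p^*)\,m(\alpha,\beta)=m(\alpha,\beta)$ for all $(\alpha,\beta)$. Distinct multilinear monomials are linearly independent on the Boolean cube, so the vectors $m(\alpha,\beta)$ span their ambient space. Hence $K'K(p^*)$ is the identity.

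\medskip\noindent\emph{Step 6: conclusion.}
Some maximal minor of $K(p)$ is non-zero at $p^*$, so $K(p)$ is injective for almost all $p$. For such $p$, the face $H$ is linearly isomorphic to $\conv\{m(\alpha,\beta)\}$. The inequalities
\[
\alpha_\ell+\beta_{\min\ell}-2\,\alpha_\ell\beta_{\min\ell}\ge0,\qquad\ell\in\Lambda_2,
\]
are linear in $m$ and valid on this polytope. The face on which they are all tight is spanned by the points with $\alpha_\ell=\beta_{\min\ell}$ for every $\ell$. At these points, the coordinate $\alpha_\ell\beta_{\max\ell}$ equals $\beta_i\beta_j$, where $\ell=\{i,j\}$. Together with the coordinates $\beta_j$, these coordinates map the face onto $\COR(k)$. The lower bounds follow from Proposition~\ref{prop:xc}(b).
\end{proof}

\end{document}
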